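\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=7mm,itemsep=1pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bg{{\boldsymbol g}}
\def\bi{{\boldsymbol i}}
\def\bbm{{\boldsymbol m}}
\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}
\def\cA{{\mathcal A}}
\def\cY{{\mathcal Y}}
\def\sK{{\mathsf K}}
\def\TV{{\rm TV}}
\def\Ent{{\rm Ent}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\supp{{\rm supp}\,}
\def\rhs{{\rm rhs}}
\def\Sqdist{{\sf D_2^2}}
\def\eps{{\varepsilon}}

\title{One Convolution Is Enough: Hardness of Classification and Denoising in Generative Hierarchical Models}
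\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generative hierarchical models (GHMs), the Bayes denoiser is computed by belief propagation, which a U-Net approximates efficiently. The layers in this theory act on disjoint patches, and Mei (2024) asked for a version with the overlapping convolutions used in practice.

We show that the theory does not survive the addition of one such convolution. Fix any two-dimensional kernel with at least two nonzero entries, however close to the identity. Assuming that noisy XOR is hard, there are quadtree GHMs with shared weights and bounded potentials whose convolved noisy images are classified with accuracy $99\%$ by the Bayes rule, and no better than chance by any polynomial-size network. For every $\gamma>0$, there are also such models on $d$ pixels for which every polynomial-size denoiser has excess risk at least $d^{-\gamma}$ per pixel, throughout any prescribed compact range of noise levels. Excess risk $O(1/\log d)$ is always attainable on average over noise levels. For kernels with one nonzero entry, and for all kernels in one dimension, both tasks are solved exactly in linear time.
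\end{abstract}

\section{Introduction}

U-Nets \cite{ronneberger} are a standard architecture for image denoising and diffusion modeling. Mei \cite{mei} explained their design through generative hierarchical models (GHMs), in which an image is generated along a tree. Belief propagation computes the Bayes denoiser of a GHM in one pass toward the root and one pass back. These passes correspond to the encoder and the decoder, and the reuse of messages corresponds to the long skip connections. It follows that the Bayes classifier and the Bayes denoiser of every GHM are approximated by networks of polynomial size, and are learned from polynomially many samples.

One component is missing from this account. A standard convolution mixes neighboring locations even when they have different parents in the tree, and neither the models nor the networks of \cite{mei} do so. That paper closes by asking for graphical models suited to standard convolutions. The smallest step in this direction is to apply one fixed linear filter to the output of a GHM. The resulting graph has loops, but there are reasons to expect it to remain tractable. The model has only $O(\log d)$ parameters, every transition is noisy, the new interactions are local and may be arbitrarily weak, and accuracy is required only on typical images.

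This paper shows that the expectation is false. Under a standard average-case assumption:
\begin{center}
\emph{Every convolution that mixes two pixels makes classification and denoising\\ intractable in some generative hierarchical model.}
\end{center}
The hard models satisfy the factorization, weight-sharing, and boundedness conditions of \cite{mei}, with constants that do not grow with the image. The lower bounds hold for all architectures and all sample sizes, even if the model is known.

Section~\ref{sec:classification} treats classification and posterior sampling. Section~\ref{sec:denoising} treats denoising, gives a complementary upper bound, and discusses diffusion models. The main ingredient is that any overlap lets two adjacent subtrees reveal the product of their hidden signs and almost nothing else. We use this operation to make a local, noisy, weight-shared model emulate random systems of parity equations.

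\section{The generative hierarchical model with a convolution}\label{sec:model}

Consider the quadtree of height $L$. Its layer $\ell$ is the grid $\{0,\ldots,2^\ell-1\}^2$, and the children of a node $v$ are the nodes $2v+\iota$ with rank $\iota\in\{0,1\}^2$. The $d=4^L$ leaves are the pixels.

\paragraph{The generative hierarchical model.} The root holds a uniform label $y\in\{\pm1\}$, each hidden node holds a symbol in $[S]$, and the leaves hold an image $\bx\in\{\pm1\}^d$. Given their parent, the children are independent. A child of rank $\iota$ in layer $\ell$ is drawn from a stochastic matrix $\psi^{(\ell)}_\iota$. We write $\cG(S,K)$ for the class of these models in which all matrix entries are at least $1/K$. They satisfy Assumptions 1 and 2 of \cite{mei}, with four children per node and the layer-dependent alphabets permitted there.

\paragraph{The convolutional layer.} A kernel is a function $H:\Z^2\to\R$ supported in $[-r,r]^2$ for some integer $r\ge1$. It acts by $(H*\bx)_u=\sum_p H(u-p)x_p$, with periodic boundary conditions. At signal-to-noise ratio $t>0$ we observe
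\begin{equation}\label{eqn:obs}\tag{Conv-GHM}
\bz=\sqrt t\,H*\bx+\bg,\qquad \bg\sim\mathcal N(\boldsymbol 0,\mathbf I_d).
\end{equation}
We call $H$ \emph{overlapping} if it has at least two nonzero entries. An example is $(H*\bx)_u=x_u+0.01\,x_{u+(1,0)}$. One may read \eqref{eqn:obs} as ordinary denoising of the data $H*\bx$, or as deblurring under a GHM prior. Distances between pixels are in the $\ell_\infty$ norm, and the \emph{footprint} of a pixel $p$ is $p+\supp H$.

\paragraph{Efficient estimators.} An estimator is \emph{efficient} if it is computed by a randomized Boolean circuit of size polynomial in $d$ that reads $\bz$ in finite precision. The circuit may depend arbitrarily on the model and on $t$. Up to negligible rounding error, this includes ConvNets, U-Nets, and transformers with polynomially many weights of polynomial magnitude, however they were trained.

\paragraph{The hardness assumption.} An equation of noisy $k$-XOR consists of a uniform ordered tuple $(i_1,\ldots,i_k)$ of distinct indices among $n$, together with a sign. In a \emph{planted} instance, a secret $s\in\{\pm1\}^n$ is drawn uniformly, and each sign is $s_{i_1}\cdots s_{i_k}$, flipped independently with probability $\eta$. In a \emph{null} instance, the signs are independent and uniform.

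\begin{assumption}[Hardness of noisy XOR]\label{ass:xor}
For every integer $C$ there are an even $k\ge4$ and an $\eta\in(0,1/2)$ with the following property. For every polynomial $\mathsf p$ and all large $n$, no circuit of size $\mathsf p(n)$ distinguishes planted from null instances with $n^C$ equations with advantage at least $1/2$.
\end{assumption}

This problem is also called sparse learning parity with noise. Assumptions of this type go back to \cite{feige,alekhnovich}; see \cite{daniely} for a survey of the evidence. The usual conjecture allows $n^{k/2-\eps}$ equations for every $k\ge3$ and $\eps>0$, and it implies Assumption~\ref{ass:xor}.

\section{The warm-up problem: Classification after one convolution}\label{sec:classification}

In the classification task, we predict $y$ from $\bz$. We also consider sampling from the posterior law of $\bx$ given $\bz$. The error of a sampler is its total variation distance from this law, averaged over $\bz$.

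\begin{theorem}[Hardness of classification]\label{thm:classification}
Let Assumption~\ref{ass:xor} hold. Fix an overlapping kernel $H$, a ratio $t>0$, and $\alpha>0$. There are constants $S,K$ and a sequence of models in $\cG(S,K)$ with $d\to\infty$ such that:
\begin{enumerate}[label=(\alph*)]
\item The Bayes classifier of $y$ given $\bz$ has error at most $\alpha$.
\item Every efficient classifier has error at least $1/2-o(1)$.
\item Every efficient posterior sampler has error at least $1/2-3\alpha-o(1)$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:classification} is proved in Appendix~\ref{sec:proof_classification}.

\begin{remark}[A dichotomy]\label{rmk:dichotomy}
If $H$ is not overlapping, the likelihood factorizes over pixels. Belief propagation then performs classification, denoising, and posterior sampling in $O(d)$ operations. Theorem~\ref{thm:classification} therefore identifies exactly the kernels for which all GHMs are tractable. The second spatial dimension is also necessary. For a one-dimensional signal, one can add the $4r$ outermost pixels of each subtree to the state of its root, and belief propagation is again exact in $O(d)$ operations (Appendix~\ref{sec:proof_upper}).
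\end{remark}

\subsection{Proof strategy: a convolution lets a tree emulate noisy XOR}

An XOR instance cannot be written into the weights, since there are only $O(\log d)$ of them. Nor can a circuit simply be drawn in the image, since a constant fraction of the nodes in every layer are corrupted. We instead let the model draw a random instance, in such a way that corruption weakens the equations but never exposes the secret.

\paragraph{Private products.} Two pixels with non-orthogonal responses are more informative jointly than separately. Random codes amplify this surplus, however small, into the following gadget.

\begin{proposition}[A convolution computes a private product]\label{prop:gadget}
Let $w\neq0$ satisfy $\Gamma:=\sum_uH(u)H(u-w)\ne0$, and let $t_0>0$. There are an open interval $I\ni t_0$, a number $\delta_0>0$, an integer $G$, and two randomized encoders $\{\pm1\}\to\{\pm1\}^G$, each using its own finite string of fair coins, with the following property.

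Take $G$ pixel pairs $(p_i,p_i+w)$ at distance more than $4r$ from one another. Write the first encoding of a sign $a$ on the pixels $p_i$, and the second encoding of a sign $a'$ on the pixels $p_i+w$. Flip each of these pixels independently with probability $\delta\le\delta_0$, and set all other pixels to zero. Let $\sK_{a,a'}$ be the law of \eqref{eqn:obs} on the footprints of the pairs. Then for all $t\in I$ and all $a,a'$,
\[
\TV(\sK_{a,a'},\sK_{-a,-a'})\le 1/20,
\]
and a fixed decoder recovers $aa'$ from a sample of $\sK_{a,a'}$ with error at most $1/40$.
\end{proposition}
Proposition~\ref{prop:gadget} is proved in Appendix~\ref{sec:proof_gadget}. Recursive secret sharing makes the leakage negligible. Any two horizontally adjacent nodes that are high enough in the tree can then publish the product of two hidden signs.

\paragraph{Variables.} A variable is stored in a horizontal row of hidden signs. The products of adjacent signs are published, so the row is determined up to one global sign, which is the value of the variable. Noise would cut a single row into short pieces. We therefore continue the row through logarithmically many layers, and a Peierls argument shows that it stays synchronized over polynomial distances.

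\paragraph{Equations.} A node above these rows splits its copy of the label into $k$ masks. It sends each mask down a random, published path to one of the rows. There the product of the mask and the hidden sign is published. The result is a random noisy $k$-XOR equation multiplied by the label. Since $k$ is even, exhaustive search recovers the label. Under Assumption~\ref{ass:xor}, an efficient classifier sees only random signs.

\section{Denoising and diffusion after one convolution}\label{sec:denoising}

The Bayes denoiser of the data $H*\bx$ is $\bbm_t(\bz)=\E[H*\bx\mid\bz]$. As in \cite{mei}, we measure a denoiser $f$ by its excess risk per pixel,
\[
\Sqdist(f,\bbm_t)=d^{-1}\,\E\|f(\bz)-\bbm_t(\bz)\|_2^2 .
\]
Without the convolution, U-Nets of polynomial size make this quantity smaller than any prescribed inverse polynomial in $d$ \cite{mei}. Our main theorem shows that with the convolution no power of $d$ can be guaranteed.

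\begin{theorem}[Hardness of denoising]\label{thm:denoising}
Let Assumption~\ref{ass:xor} hold. Fix an overlapping kernel $H$ and numbers $\gamma>0$ and $T>1$. There are constants $S,K$ and a sequence of models in $\cG(S,K)$ with $d\to\infty$ such that the following holds. For every polynomial $\mathsf p$, all large $d$ in the sequence, every $t\in[1/T,T]$, and every circuit $f$ of size at most $\mathsf p(d)$,
\[
\Sqdist(f,\bbm_t)\ge d^{-\gamma}.
\]
The same bound holds for the deblurring function $\E[\bx\mid\bz]$ in place of $\bbm_t$.
\end{theorem}
Theorem~\ref{thm:denoising} is proved in Appendix~\ref{sec:proof_denoising}. The next result, proved in Appendix~\ref{sec:proof_upper}, shows that $d^{-\gamma}$ cannot be replaced by a constant.

\begin{proposition}[Denoising at a logarithmic rate]\label{prop:upper}
There is a constant $C=C(H,S)$ such that for every $\eps\in(0,1)$ and every model in $\cG(S,K)$ with $d\ge C/\eps^2$, some denoisers $(f_t)_{t>0}$, each computed by $d\,e^{C/\eps}$ arithmetic operations and exponentials, satisfy
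\[
\textstyle\int_0^\infty\Sqdist(f_t,\bbm_t)\,{\rm d}t\le\eps .
\]
\end{proposition}

\begin{remark}
With $\eps=1/\log d$, polynomial size gives excess risk $O(1/\log d)$ on average over $[1/T,T]$. The best rate that can be guaranteed for all GHMs thus tends to zero, but more slowly than every power of $d$. Our reductions increase circuit size only by a polynomial factor. If Assumption~\ref{ass:xor} holds against size $2^{n^c}$ for some $c>0$, then Theorems~\ref{thm:classification} and \ref{thm:denoising} hold against size $2^{d^{c'}}$ for some $c'>0$.
\end{remark}

\paragraph{Consequences for diffusion models.} The sampling guarantee outlined in \cite{mei} requires the integrated error $\int\E\|f_t-\bbm_t\|_2^2\,{\rm d}t$ to be small. For the data in Theorem~\ref{thm:denoising}, this error is $\Omega(d^{1-\gamma})$ for all efficient denoisers. Yet one can run the diffusion on $\bx$, where the U-Net theory applies, and convolve at the end. In terms of score approximation, this separates latent diffusion from pixel diffusion superpolynomially, with a decoder that is one invertible convolution arbitrarily close to the identity. Generating the data is easy. What is hard is computing the drift of the pixel diffusion.

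\subsection{Proof strategy: an accurate denoiser must know the labels}

We divide the image into tiles, each with its own label. One pixel per tile, the probe, has correlation $\lambda$ with the label, where $\lambda$ is a small negative power of the tile size. This is too weak to reveal the label. However, the Bayes denoiser infers the label from the rest of the tile, and adjusts its estimate at the probe by order $\lambda$.

We cannot compute the Bayes denoiser, so we use only the orthogonality of its residual to all functions of $\bz$. The test function is the exhaustive-search estimate of the label. We show that the residual of an accurate efficient denoiser would have correlation of order $\lambda$ with this estimate. Each tile therefore contributes excess risk of order at least $\lambda^2$. Finitely many independent copies of the construction cover all $t\in[1/T,T]$.

\section{Further related work}

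\paragraph{Generative hierarchical models.} Tree models of images are classical \cite{crouse,willsky}. They were used to study diffusion in \cite{sclocchi,mei}. Later work treats transformers and multimodal data \cite{oko}, masked diffusion \cite{wucai}, and layerwise gradient training \cite{ren}. These results keep the tree structure of the posterior. Lower bounds for inference on trees concern restricted classes, such as shallow circuits \cite{mms} and low-degree polynomials \cite{koehler}, since belief propagation itself is efficient.

\paragraph{Hardness of inverse problems and of denoising.} The closest results concern posterior sampling with diffusion priors. Gupta et al.\ \cite{gupta} prove average-case hardness for a coordinate projection, using a prior built from a one-way function. Under a GHM prior, that measurement is handled exactly by belief propagation. Bruna and Han \cite{bruna} use a product prior and encode an Ising model in a general, sufficiently ill-conditioned measurement matrix. Moitra, Risteski, and Rohatgi \cite{mrr} show hardness for quadratic tilts of rank one. Maximum likelihood detection in two-dimensional interference channels is NP-hard for worst-case observations \cite{ordentlich}. Computational obstructions to denoising diffusions in mean-field models appear in \cite{ghio,montanarivu}, and one-way functions computed by noiseless cellular automata appear in \cite{aik}. In our results, the operator is any fixed overlapping kernel, the noise level is fixed, the observation is typical, and the prior is a finite-state tree model with shared weights and noise in every transition.

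\paragraph{Sources of the techniques.} Proposition~\ref{prop:gadget} is an approximate private simultaneous messages protocol in the sense of \cite{fkn}, with channel noise in place of shared randomness. It uses soft covering \cite{wyner,cuff}. It is related to computation through interference \cite{nazer} and to private summation through anonymity \cite{ikos}. Secret sharing in broadcast processes on trees appears in \cite{mossel}. The Peierls argument is of the kind used for inference on planar grids in \cite{globerson}; see also \cite{abbe}. Proposition~\ref{prop:upper} combines the junction tree algorithm \cite{lauritzen} with a boundary-versus-volume argument in the spirit of \cite{elalaoui}.

\section{Conclusions and Discussions}

The efficient approximation of Bayes rules in GHMs depends on the exact tree structure. Under Assumption~\ref{ass:xor}, it fails for every class of image models that contains the GHMs followed by one overlapping convolution. A theory of U-Nets with standard convolutions therefore needs a hypothesis beyond locality, weight sharing, bounded potentials, and good conditioning of the filters.

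Our results are average-case over images but worst-case over models. The constants $S$ and $K$ are very large and depend on the kernel. The theorems do not exclude special convolutional families, such as trees in an orthogonal wavelet basis \cite{crouse}. They also leave open whether a random perturbation of the potentials restores tractability.

\appendix

\section{Technical preliminaries}

\begin{lemma}[Soft covering \cite{wyner,cuff}]\label{lem:covering}
Let $Z$ be the output of a channel with a finite-valued input $\xi$, and let $R>I(\xi;Z)$. Draw a codebook of $\lceil e^{NR}\rceil$ independent words from ${\rm Law}(\xi)^{\otimes N}$, and send a uniformly chosen word through $N$ independent uses of the channel. The expected total variation distance between the output law and ${\rm Law}(Z)^{\otimes N}$ tends to zero as $N\to\infty$.
\end{lemma}

\begin{proof}
The density of the output with respect to ${\rm Law}(Z)^{\otimes N}$ is an average of independent likelihood ratios with mean one. Truncate them at $e^{NR'}$, where $I(\xi;Z)<R'<R$. The discarded part has expected mass $o(1)$ by the law of large numbers. The average of the retained parts has integrated variance at most $e^{N(R'-R)}$.
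\end{proof}

We build our models on a tree with stride $b$, a power of two. Layer $\ell$ is $\{0,\ldots,b^\ell-1\}^2$, with coordinates written as (column, row). The children of $v$ are $bv+\iota$ with $\iota\in\{0,\ldots,b-1\}^2$. In a \emph{sign model}, the root holds $y$, each leaf holds one sign, and each hidden node holds $q$ signs. Each sign of a child is either \emph{fresh}, meaning independent and uniform, or \emph{copies} a prescribed value. Copying always includes an independent flip with probability $\delta\in(0,1/2)$. The choice between these options, and the prescribed value, depend only on the layer, the rank, and the state of the parent. We put $\theta=1-2\delta$.

\begin{lemma}[Reduction to quadtrees]\label{lem:stride}
The law of $(y,\bx)$ in a sign model is that of a model in $\cG(S,K)$, where $S$ and $K$ depend only on $q,b,\delta$.
\end{lemma}

\begin{proof}
Replace each layer by $j=\log_2b$ quadtree layers. An intermediate node stores provisional signs for all the stride-$b$ children lying below it. In the first step, draw these signs by the rule of the sign model, using flips of mean $\theta^{1/j}$. In each later step, copy the relevant signs with further flips of mean $\theta^{1/j}$. Means multiply and fresh signs stay uniform, so the $j$ steps reproduce the original transition. Pad all hidden states to $qb^2$ signs with fresh ones. Every transition probability is then at least $((1-\theta^{1/j})/2)^{qb^2}$.
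\end{proof}

\section{Proof of Proposition~\ref{prop:gadget}}\label{sec:proof_gadget}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
First take $t=t_0$ and $\delta=0$. Different pairs have disjoint footprints, so they form independent uses of one channel with two inputs.

\medskip\noindent{\bf Step 1. Surplus information.} Put independent uniform signs $\xi,\xi'$ on one pair, and let $Z$ be the output. The posterior is proportional to $\exp(-t_0\Gamma\xi\xi'+u(Z)\xi+u'(Z)\xi')$ for some functions $u,u'$. Since $\Gamma\ne0$, it is not a product, and $\Delta:=I(\xi;\xi'\mid Z)>0$. With $I_1=I(\xi;Z)$ and $I_2=I(\xi';Z)$, the chain rule gives
\[
I(\xi,\xi';Z)=I_1+I_2+\Delta .
\]

\noindent{\bf Step 2. A private OR.} A \emph{slot} consists of $N$ pairs. Draw independent uniform codebooks for the two sides, of sizes $\lceil e^{N(I_1+\Delta/3)}\rceil$ and $\lceil e^{N(I_2+\Delta/3)}\rceil$. In a slot, a side is \emph{coded} if it sends a uniform word of its codebook, and \emph{free} if it sends a uniform word of $\{\pm1\}^N$. Let $P_0$ be the output law when both sides are free. By Lemma~\ref{lem:covering}, if exactly one side is coded, the output law is within $o(1)$ of $P_0$ in expectation.

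Let $\cA$ be the set of outputs at which some pair of codewords has likelihood ratio greater than $e^{N(I_1+I_2+5\Delta/6)}$ with respect to $P_0$. Markov's inequality and a union bound give $P_0(\cA)\le4e^{-N\Delta/6}$. If both sides are coded, the expected probability of $\cA$ tends to one by the law of large numbers. Fix $N$ and the codebooks so that all these errors are at most $10^{-8}$.

\medskip\noindent{\bf Step 3. From OR to a product.} Use $10^5$ slots, and write $a=(-1)^e$ and $a'=(-1)^{e'}$ with $e,e'\in\{0,1\}$. The first encoder draws $U$ uniformly from $\{0,\ldots,99\}$ and is free in a uniform set of $2U+e$ slots. The second is free in a uniform set of $e'$ slots. Each is coded in all its other slots.

Up to total variation $10^{-3}$, the output law depends only on the union of the two free sets. This union is uniform given its size. The size is $2U+e+e'$, except with probability less than $0.002$. Negating both $a$ and $a'$ changes the law of $2U+e+e'$ by at most $0.01$. Hence $\TV(\sK_{a,a'},\sK_{-a,-a'})\le0.016$. The decoder takes the parity of the number of slots whose output is outside $\cA$, and it errs with probability at most $0.004$.

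Each encoder can be implemented to total variation $0.001$ with finitely many fair coins. The two bounds become $0.02$ and $0.006$. Finally, $\sK_{a,a'}$ is continuous in $(t,\delta)$ in total variation, which gives $I$ and $\delta_0$.
\end{proof}

\section{The hard models}\label{sec:construction}

\paragraph{Constants.} After transposing the image if necessary, $\supp H$ meets at least two columns. Let $w$ be the difference of its lexicographically largest and smallest points. Then $1\le w_1\le2r$, and the sum defining $\Gamma$ has exactly one nonzero term. Fix a gadget from Proposition~\ref{prop:gadget}, and assume $t\in I$.

The construction takes an integer $J\ge0$ and a number $\alpha>0$. Let $k,\eta$ be given by Assumption~\ref{ass:xor} for $C=2J+8$. Choose a power of two $b\ge50k^2$, large enough for the pixel layout below. Then choose $\delta\le\delta_0$ sufficiently small in terms of all preceding constants. Only the integer $h$ tends to infinity, and all estimates are uniform over $t\in I$. Set
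\[
n=b^h,\quad \ell_0=Jh,\quad\ell_1=\ell_0+2h,\quad\ell_2=\ell_1+h,\quad\ell_3=\ell_2+h,\quad\ell_4=\ell_3+h+1 .
\]
We define a sign model with pixels in layer $\ell_4+1$, so that $d=b^4n^{2J+10}$. The east neighbor of a node is $v^+=v+(1,0)$, taken periodically. Every sign for which no rule is given is fresh.

\paragraph{Logical registers.} Each hidden node holds the following registers. We write $\Lambda$ for their values at all nodes.
\begin{itemize}
\item \emph{Label $Y$.} A node $\tau$ of layer $\ell_0$, with its descendants, is a \emph{tile}. Its label $y_\tau=Y_\tau$ is fresh, or is the root label $y$ if $J=0$. In layers $\ell_0+1,\ldots,\ell_1$, every node copies $Y$ from its parent.
\item \emph{Probe $Q$.} The child of $\tau$ of rank $(0,0)$ copies $y_\tau$ into $Q$. In later hidden layers, each child of rank $(0,0)$ copies $Q$. Thus exactly one probe sign in layer $\ell_4$ descends from $y_\tau$. Call it $Q_\tau$. It is $y_\tau$ times an independent sign of mean $\lambda=\theta^{5h+1}$.
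\item \emph{Selectors $D_1,\ldots,D_k$.} Each is a digit in $\{0,\ldots,b-1\}$, stored as $\log_2b$ fresh signs.
\item \emph{Masks $R_1,\ldots,R_k$.} For a parent in layers $\ell_1,\ldots,\ell_2-1$, the child of rank $(0,D_a)$ copies $R_a$. There is one exception. A node $c$ of layer $\ell_1$ is a \emph{clause}, and is \emph{active} if its $k$ selectors are distinct. An active clause passes on $YR_1\cdots R_{k-1}$ in place of $R_k$.
\item \emph{Spin $\sigma$.} For a parent in layers $\ell_2,\ldots,\ell_3-1$, the children of row digit $0$ copy $\sigma$. For each row $i$ of layer $\ell_2$, the rows $ib^j$ of the layers $\ell_2+j$, $0\le j\le h$, form a \emph{wire}. Negating all spins in a wire preserves the law of the spins.
\end{itemize}

For a clause $c$ and $0\le i<n$, put $u(c,i)=nc+(0,i)$, a node of layer $\ell_2$. All clauses in one row lie above the same $n$ wires, and $u(c,i)$ is on the $i$-th of them. Mask $a$ of clause $c$ ends at a node $u(c,i_{c,a})$, where the base-$b$ digits of $i_{c,a}$ are the selectors met on its path. The tuple $\bi_c=(i_{c,1},\ldots,i_{c,k})$ is uniform. The clause is active exactly when $\bi_c$ belongs to the set $\cI$ of tuples with distinct leading digits. We have $|\cI|\ge(1-\binom k2/b)n^k\ge0.99n^k$.

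Each mask is passed to exactly one child. Therefore, given the labels, probes, selectors, and spins, the masks in layer $\ell_2$ are uniform subject only to
\begin{equation}\label{eqn:masks}
\prod_{a=1}^kR_{a,u(c,i_{c,a})}=Y_c\,\xi_c\qquad\text{for every active clause }c,
\end{equation}
where the $\xi_c$ are independent signs of mean $\theta^{kh}$.

\paragraph{Ports.} A node has $k\log_2b+k+1$ ports. Port $j$ has an east and a west input $(E^j,W^j)$, which are functions of the state of the node:
\begin{itemize}
\item a \emph{selector port} has inputs $(\text{one sign of }D_a,\,1)$ in layers $\ell_1,\ldots,\ell_2-1$;
\item the $a$-th \emph{mask port} has inputs $(R_a\sigma,1)$ in layer $\ell_2$;
\item the \emph{spin port} has inputs $(\sigma,\sigma)$ in layers $\ell_2,\ldots,\ell_3$.
\end{itemize}
In all other cases the inputs are $(1,1)$, and we disregard the port. The \emph{value} of port $j$ at $v$ is $\pi^j_v=E^j_vW^j_{v^+}$.

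\paragraph{Shares.} For each $j$, a hidden node also holds shares $A^j,B^j$ and fresh signs $\zeta^j,\bar\zeta^j$. For a parent in layers $\ell_1,\ldots,\ell_4-1$, the children copy the following values:
\[
\begin{array}{l|ccc}
 & e=0,1,2 & e=3,4,5 & e=6\\\hline
A^j\text{ of the child }(b-1,e) & \zeta^j & A^j\zeta^j & E^j\\
B^j\text{ of the child }(0,e) & \bar\zeta^j & B^j\bar\zeta^j & W^j
\end{array}
\]
Thus $E^j_v$ starts a six-ary \emph{sharing tree} along the east boundary of $v$, and $W^j_{v^+}$ starts one along the west boundary of $v^+$. A node $u$ of the first tree faces the node $u^+$ of the second. Both trees end in layer $\ell_4$ and have depth at least $h$. Trees of different ports use disjoint registers and independent randomness.

\paragraph{Pixels.} For each node $u$ of layer $\ell_4$ and each $j$, place a gadget across the boundary between the pixel blocks of $u$ and $u^+$. Its pixels $p_i$ lie in the last column of the block of $u$, and copy the first encoding of $A^j_u$. Its pixels $p_i+w$ copy the second encoding of $B^j_{u^+}$. The coins of the encoders are fresh signs stored at $u$ and $u^+$. One \emph{probe pixel} in the middle of each block copies $Q_u$. All remaining \emph{background} pixels copy $+1$. We place all pairs and probe pixels at distance more than $4r$ from one another. This is possible for large $b$, since a boundary of length $b$ carries $O(Gk\log b)$ pairs.

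The number of signs per node does not depend on $h$. By Lemma~\ref{lem:stride}, the models lie in one class $\cG(S,K)$.

\paragraph{The ideal model.} For the analysis, we also use the \emph{ideal model}, in which the two sharing trees of each port start from $(\pi^j_v,1)$ instead of $(E^j_v,W^j_{v^+})$. The original construction is the \emph{real model}. We write $\bx^{\rm out}$ for the pixels outside the gadgets.

\section{Proof of Theorem~\ref{thm:classification}}\label{sec:proof_classification}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Take $J=0$ and $t_0=t$. There is one tile, and its label is $y$. By Lemma~\ref{lem:privacy}, we may compute classification errors in the ideal model at a cost of $o(1)$.

For (a), Lemma~\ref{lem:decode} shows that the sign of $\hat y_\tau$ differs from $y$ with probability at most $\alpha/2+n^{-1/3}$. The Bayes error is therefore at most $\alpha$ for large $h$.

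For (b), let $f$ be an efficient classifier with values in $\{\pm1\}$. The label is part of the coins in Lemma~\ref{lem:simulate}, so $\E[f(\bz)y]\le\E_0[f(\bz)y]+1/n$. Under $\E_0$, the observation depends on $y$ only through $Q_\tau$, and $\E_0[y\mid Q_\tau]=\lambda Q_\tau$. Hence $\E_0[f(\bz)y]\le\lambda=o(1)$.

For (c), let $\phi(\bz)$ and $\phi'(\bx)$ be the Bayes classifiers from the noisy and the clean image. Both have error at most $\alpha$, and $\phi'$ is computed efficiently by belief propagation. They disagree with probability at most $2\alpha$. If an efficient sampler with error $\eps$ outputs $\bx'$, then the laws of $(\bz,\bx')$ and $(\bz,\bx)$ are within $\eps$. So $\phi'(\bx')\ne\phi(\bz)$ with probability at most $2\alpha+\eps$. The efficient classifier $\phi'(\bx')$ has error at most $3\alpha+\eps$, and (b) gives the claim.
\end{proof}

\subsection{Auxiliary lemmas: what the image reveals}

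\begin{lemma}[Only the port values are visible]\label{lem:privacy}
The laws of $(\Lambda,\bx^{\rm out},\bz)$ in the real and ideal models are at total variation distance $O(d\,2^{-2^h})=o(1/n)$.
\end{lemma}

\begin{proof}
Condition on $\Lambda$ and $\bx^{\rm out}$, whose joint law is the same in both models. Subtract the contribution of $\bx^{\rm out}$ from $\bz$. What remains consists of gadget outputs and independent Gaussian noise. The outputs belonging to different ports are independent, and those belonging to no port have the same law in both models. The real inputs of a port are $(\pi,1)$ or $(-\pi,-1)$. It suffices to show that negating both inputs changes the output law of one port by at most $2^{-2^h}$.

By Proposition~\ref{prop:gadget}, we can write
\[
\sK_{a,a'}=\tfrac{19}{20}\,\sK'_{aa'}+\tfrac1{20}\,\sK''_{a,a'},
\]
where the probability measure $\sK'_{aa'}$ depends only on the product $aa'$. Identify facing nodes of the two sharing trees. Call a leaf \emph{exposed} if its gadget uses the second component. These events are independent of each other and of the shares. Call an internal node exposed if each of its two triples of children contains an exposed node.

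Condition on the exposed leaves. We claim that at an unexposed node, negating both shares preserves the law of the outputs below it. This is true at a leaf. At an internal node, one triple is entirely unexposed. If it is the second triple, keep $(\zeta,\bar\zeta)$. Otherwise negate both of these signs, which preserves their law. Keep all copying flips. In either case, both shares of each child in the unexposed triple are negated, and the other triple is unchanged. The claim follows by induction.

The probability $p_j$ that a node of height $j$ is exposed satisfies $p_0=1/20$ and $p_{j+1}\le(3p_j)^2$. Thus $9p_j\le(9/20)^{2^j}$. A union bound over the $O(d)$ ports completes the proof.
\end{proof}

\begin{lemma}[The port values can be read]\label{lem:read}
Put $\eps_0=5\delta$. For large $h$, there are randomized functions $\hat\pi^j_v$ of $\bz$, called readings, with the following property. In the ideal model, given $\Lambda$, the events $\hat\pi^j_v\ne\pi^j_v$ are independent and have probability exactly $\eps_0$. Each reading uses only the footprints of the gadgets of its own port.
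\end{lemma}

\begin{proof}
At each gadget, subtract the contribution that the background would make if none of it were flipped, and apply the decoder of Proposition~\ref{prop:gadget}. The result depends only on pixels within distance $2r$ of the gadget and on the noise in its footprints. These regions are disjoint for different gadgets. Given the shares, the errors are therefore independent. For small $\delta$, each has probability at most $1/20$.

Estimate the product of the shares at an internal node by multiplying the majority estimates of its two triples. Let $e_j$ be the largest error probability at height $j$, over all values of the shares. For $\delta\le1/60$, induction gives $e_j\le1/20$ and
\[
e_{j+1}\le6(e_j+2\delta)^2\le(e_j+2\delta)/2 .
\]
Including the flips on the two inputs, the estimate $\tilde\pi$ of a port value $\pi$ errs with probability at most $2^{-h}+4\delta\le\eps_0$.

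It remains to equalize the errors. Let $\vartheta=1-2\eps_0$ and $a_\pm=\E[\tilde\pi\pi\mid\pi=\pm1]\in[\vartheta,1]$. Output a sign $\hat\pi$ with conditional mean
\[
\vartheta\,(2\tilde\pi+a_--a_+)/(a_++a_-).
\]
This number lies in $[-1,1]$, because $\vartheta(2+|a_+-a_-|)\le a_++a_-$. Then $\E[\hat\pi\mid\pi]=\vartheta\pi$.
\end{proof}

\subsection{Auxiliary lemmas: recovering the label by exhaustive search}

In this subsection we work in the ideal model, inside one tile $\tau$.

\begin{lemma}[Synchronization of a wire]\label{lem:wire}
Consider the part of a wire inside the tile. The readings of its spin ports determine signs $\hat\sigma$ such that, for any two of its nodes $u,v$ in layer $\ell_2$,
\[
\P(\hat\sigma_u\hat\sigma_v\ne\sigma_u\sigma_v)\le\kappa:=36\sqrt{\eps_0}.
\]
\end{lemma}

\begin{proof}
Form a graph on this part of the wire by joining horizontal neighbors, without wrapping around, and joining parents to children. The graph has $h+1$ rows, and its top row has $n^3$ nodes. It is planar, and its inner faces are triangles and quadrilaterals. Label each horizontal edge by its reading and each other edge by $+1$. An edge is \emph{wrong} if its label differs from the product of its spins. Edges are wrong independently, each with probability at most $\eps_0$.

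Let $\hat\sigma$ minimize the number of violated labels. Suppose that $\hat\sigma_u\hat\sigma_v\ne\sigma_u\sigma_v$. The edges on which the products of $\hat\sigma$ and of $\sigma$ differ separate $u$ from $v$. They contain a minimal separating set, which is the edge boundary of a connected set with connected complement. At least half of the edges in this minimal cut are wrong, since otherwise negating $\hat\sigma$ on one side would improve it. For a given cut with $j$ edges, this has probability at most $(2\sqrt{\eps_0})^j$.

Every such cut contains an edge of the top row, and is a simple cycle through the outer face in the dual graph. At most $3^{j-1}$ cuts of size $j$ contain a given top edge. So there are at most $n^33^j$ cuts of size $j$.

If $j\le h$, some row contains no horizontal edge of the cut, and lies entirely on one side. The top nodes on the other side have disjoint downward paths to this row, so there are at most $j$ of them. One of them is $u$ or $v$. Hence the cut contains one of the first $j$ or last $j$ edges of the top path from $u$ to $v$. There are at most $2j3^{j-1}\le j3^j$ such cuts.

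Take $\delta$ so small that $x:=6\sqrt{\eps_0}\le b^{-4}$. The failure probability is at most
\[
\textstyle\sum_{j\ge1}jx^j+b^{3h}\sum_{j>h}x^j\le4x+2x=\kappa.\qedhere
\]
\end{proof}

Use the $M=n^2$ clauses in the first clause row of the tile, and the $n$ wires below them. Let $s_i$ be the spin at the leftmost top node of wire $i$ in the tile, and normalize $\hat\sigma$ to be $+1$ there. Define
\[
\rho_{c,i}=\hat\sigma_{u(c,i)}\,\sigma_{u(c,i)}\,s_i .
\]
Then $\P(\rho_{c,i}=-1)\le\kappa$. The array $\rho$ is a function of the spins and the readings of the spin ports. It is independent of the labels, and is unchanged when all spins of a wire are negated. Let $\cY$ denote the label registers of the tile in layers $\ell_0,\ldots,\ell_1$.

\begin{lemma}[Decoding the label]\label{lem:decode}
There are a function $\hat y_\tau$ of the readings and a function $y^\star_\tau$ of $(\cY,\rho)$, both with values in $[-1,1]$, such that $y^\star_\tau$ is odd in $\cY$ and, for large $h$,
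\[
\E|\hat y_\tau-y^\star_\tau|\le n^{-1/3},\qquad\P(y^\star_\tau\ne y_\tau)\le\alpha/2 .
\]
\end{lemma}

\begin{proof}
For each clause $c$ and each $a$, follow the readings of the selectors $D_a$ from $c$ down to a node $u(c,\hat\imath_{c,a})$. Let $\hat\pi_{c,a}$ be the reading of the $a$-th mask port there. Put $\beta=(1-\eps_0)^{kh\log_2b}\theta^{kh}(1-2\eps_0)^k$. For $\chi\in\{\pm1\}^n$, define
\begin{align*}
\widehat F(\chi)&=\frac1{\beta\theta^{2h}M}\sum_c\prod_{a=1}^k\hat\pi_{c,a}\,\hat\sigma_{u(c,\hat\imath_{c,a})}\,\chi_{\hat\imath_{c,a}},\\
F(\chi)&=\frac1{\theta^{2h}M}\sum_cY_c\,\phi_c(\chi),\qquad\phi_c(\chi)=\frac1{n^k}\sum_{\bi\in\cI}\prod_{a=1}^k\chi_{i_a}\rho_{c,i_a}.
\end{align*}
Let $\Phi(F)$ be $10(\max F+\min F)$, clipped to $[-1,1]$. Set $\hat y_\tau=\Phi(\widehat F)$ and $y^\star_\tau=\Phi(F)$. The latter is odd in $\cY$.

\medskip\noindent{\bf Step 1. Concentration.} Condition on the labels, the spins, and the readings of the spin ports. The $M$ summands of $\widehat F(\chi)$ are then independent signs. The selectors on the $k$ true paths of a clause are all read correctly with probability $(1-\eps_0)^{kh\log_2b}$, independently of their values. If one is misread, the summand contains a mask that does not appear in \eqref{eqn:masks}, and so has mean zero. The same holds if the clause is inactive. In the remaining case, \eqref{eqn:masks} applies. Therefore the conditional mean of $\widehat F(s\chi)$ is $F(\chi)$, where $s\chi$ is the entrywise product.

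For small $\delta$ and large $h$, we have $\beta\theta^{2h}\ge n^{-1/10}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\E\max_\chi|\widehat F(s\chi)-F(\chi)|\le\frac{\sqrt{2M(n+1)\log2}}{\beta\theta^{2h}M}\le2n^{-2/5}.
\]
The map $\Phi$ is $20$-Lipschitz in the supremum norm and is unaffected by the substitution $\chi\mapsto s\chi$. This proves the first bound.

\medskip\noindent{\bf Step 2. Fluctuations of the labels.} Put $\bar\phi=M^{-1}\sum_c\phi_c$. Uniformly in $\chi$,
\[
|F(\chi)-y_\tau\bar\phi(\chi)|\le\Xi:=\frac1{n^k}\sum_{\bi\in\cI}\Big|\frac1{\theta^{2h}M}\sum_c(Y_c-\theta^{2h}y_\tau)\prod_a\rho_{c,i_a}\Big|.
\]
The $M$ clauses are the leaves of a $b$-ary tree of depth $2h$. If the last common ancestor of $c,c'$ has depth $j$, then $\Cov(Y_c,Y_{c'}\mid y_\tau)=\theta^{4h}(\theta^{-2j}-1)\ge0$. The fraction of such pairs is at most $b^{-j}$. Since $\rho$ is independent of $\cY$, the Cauchy--Schwarz inequality gives
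\[
\textstyle(\E\,\Xi)^2\le v(\delta):=\sum_{j\ge1}b^{-j}(\theta^{-2j}-1),
\]
and $v(\delta)\to0$ as $\delta\to0$.

\medskip\noindent{\bf Step 3. The sign.} If the sum defining $\phi_c$ ran over all tuples, it would be a $k$-th power, which is nonnegative because $k$ is even. Hence $\bar\phi\ge-0.01$ everywhere. If a fraction $\varphi$ of the entries of $\rho$ equal $-1$, then $\bar\phi(\boldsymbol 1)\ge0.99-2k\varphi$. Also $\E\varphi\le\kappa$. By Markov's inequality, with probability at least $1-5k\kappa-10\sqrt{v(\delta)}$ we have both $\bar\phi(\boldsymbol 1)\ge1/2$ and $\Xi\le0.1$. On this event
\[
y_\tau(\max F+\min F)=\max(y_\tau F)+\min(y_\tau F)\ge0.4-0.11>0.1,
\]
so $y^\star_\tau=y_\tau$. For small $\delta$, the failure probability is at most $\alpha/2$.
\end{proof}

\subsection{Auxiliary lemmas: the reduction from noisy XOR}

A \emph{batch} assigns to each clause $c$ of the whole image an independent uniform tuple $\bi_c\in\cI$ and a sign $\rhs_c$. In a planted batch, each row of clauses has its own independent uniform secret $s\in\{\pm1\}^n$, and $\rhs_c=\xi_c\prod_as_{i_{c,a}}$, with independent signs $\xi_c$ of mean $\theta^{kh}$. In a null batch, the signs are independent and uniform.

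\begin{lemma}[Simulation]\label{lem:simulate}
An observation $\bz$ can be generated from a batch and independent coins $\omega$ so that the following hold. We write $\E$ for expectation with a planted batch and $\E_0$ with a null batch.
\begin{enumerate}[label=(\alph*)]
\item The labels, the probes, $\bx^{\rm out}$, and the arrays $\rho$ are functions of $\omega$. With a planted batch, their joint law with $\bz$ and the readings is that of the ideal model.
\item With a null batch, for each tile $\tau$, the triple $(\bz,\bx^{\rm out},\rho)$ is independent of $\cY$ given $Q_\tau$.
\item For every polynomial $\mathsf p$ and all large $h$, every circuit $f$ of size $\mathsf p(d)$ with values in $[-1,1]$ satisfies
\[
\big|\E[f(\bz)\mid\omega]-\E_0[f(\bz)\mid\omega]\big|\le1/n\qquad\text{for every }\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Using $\omega$, draw the labels, the probes, a spin field $\sigma^0$, and the set of active clauses, all from their laws in the model. For an active clause, set the selectors on its $k$ paths to the digits of $\bi_c$. For an inactive clause, draw its own selectors conditioned on not being distinct. Draw all other selectors uniformly. Compute the values of the spin ports from $\sigma^0$. Draw the values of the mask ports uniformly, except that for each active clause the value at the $k$-th endpoint is chosen so that the product over its $k$ endpoints is
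\begin{equation}\label{eqn:embed}
Y_c\cdot\rhs_c\cdot\prod_{a=1}^k\sigma^0_{u(c,i_{c,a})}.
\end{equation}
From these port values, generate the shares, pixels, observation, and readings as in the ideal model, with all randomness taken from $\omega$.

For (a), let $\sigma$ be obtained from $\sigma^0$ by multiplying each wire by the corresponding coordinate of the secret of its clause row. This field has the correct law and gives the same spin port values. The quantity \eqref{eqn:embed} equals $Y_c\xi_c\prod_a\sigma_{u(c,i_{c,a})}$. By \eqref{eqn:masks}, the mask ports have the correct conditional law. The readings of the spin ports depend only on $\omega$. Since $\rho$ is unchanged by negating wires, it can be computed from $\sigma^0$, and so it too depends only on $\omega$.

For (b), a null batch makes the mask port values uniform and independent of the labels, probes, selectors, spins, and the randomness used afterwards. The only remaining way in which $\cY$ enters the image is through $Q_\tau$.

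For (c), fix $\omega$. The port values are computed from the batch by a circuit of polynomial size. Each pixel depends on at most one port value. So each coordinate of $\bz$, to any precision, is given by a table with a bounded number of entries, which can be built into the circuit. Thus $f(\bz)$ is a polynomial-size function of the batch.

Suppose its planted and null means differ by more than $1/n$. Take a noisy XOR instance with $n^{2J+8}$ equations, and keep those whose tuples lie in $\cI$. With probability $1-o(1)$, at least $n^{2J+7}$ remain. Split this many into lists of length $n^{J+2}$, the number of clauses in a row. For each list, draw an independent uniform $s'\in\{\pm1\}^n$. Multiply the sign of each equation by $\prod_as'_{i_a}$ and by an independent sign of mean $\theta^{kh}/(1-2\eta)$, which is at most one for large $h$. This gives $n^3$ independent batches, planted or null according to the instance. By Hoeffding's inequality, the average of $f(\bz)$ over these batches is within $1/(3n)$ of its mean with probability $1-o(1)$. Comparing it with a fixed threshold distinguishes the two cases with advantage $1-o(1)$. The extra randomness can be fixed by averaging. Since $d$ is polynomial in $n$, this contradicts Assumption~\ref{ass:xor}.
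\end{proof}

\section{Proof of Theorem~\ref{thm:denoising}}\label{sec:proof_denoising}

\begin{proof}[Proof of Theorem~\ref{thm:denoising}]
Take $J=\lceil6/\gamma\rceil$. The constant $\alpha$ will depend only on $H$ and $T$. For small $\delta$ and large $h$, we have $n^{-1/10}\le\lambda\le1/2$.

By compactness, finitely many of the intervals in Proposition~\ref{prop:gadget} cover $[1/T,T]$. Run one independent copy of the construction for each interval, on the same tree and with separate registers. Take $b$ large enough that the pairs and probe pixels of all copies are at distance more than $4r$ from one another. This is still a sign model. Given $t$, choose a copy whose interval contains $t$. The gadget and probe pixels of the other copies are independent of the chosen copy and do not affect the footprints of its gadgets. We include them in $\bx^{\rm out}$ and in $\omega$. Lemmas~\ref{lem:privacy}--\ref{lem:simulate} then apply without change.

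Fix a tile $\tau$, let $p$ be the pixel that copies $Q_\tau$, and fix $u_0$ with $H(u_0)\ne0$. Let $V={\rm sign}(H(u_0))\,(H*\bx)_{p+u_0}$ for denoising, and $V=x_p$ for deblurring. In both cases $V$ is a function of $\bx^{\rm out}$, and $|V|\le B_0:=\lceil\|H\|_1\rceil$. Let $m=\E[V\mid\bz]$ in the real model. Let $f$ now denote the corresponding coordinate of the circuit, with the same sign convention. We may clip it to $[-B_0,B_0]$. We bound
\[
\mathsf e=\big(\E(f-m)^2\big)^{1/2}
\]
from below.

\medskip\noindent{\bf Step 1. The probe is uncertain.} Given $y_\tau$, all other pixels, and the flip at $p$, the sign $Q_\tau$ has mean $\lambda y_\tau$. It is observed in Gaussian noise at signal-to-noise ratio at most $T\|H\|_2^2$. Hence $\E\,\Var(Q_\tau\mid\bz)\ge c_1$ for some $c_1=c_1(H,T)>0$.

We have $V=\nu Q_\tau+\text{const}+V'$, with $\nu=|H(u_0)|$ or $\nu=1$. Here $|V'|\le2B_0$, and $V'\neq0$ with probability at most $\delta|\supp H|$. For small $\delta$, it follows that
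\begin{equation}\label{eqn:uncertain}
\E[(V-m)Q_\tau]=\E\big[V(Q_\tau-\E[Q_\tau\mid\bz])\big]\ge\nu c_1-4B_0\delta|\supp H|\ge c_0,
\end{equation}
where $c_0=c_1\min(1,|H(u_0)|)/2$. Set $\alpha=c_0/(4B_0)$.

\medskip\noindent{\bf Step 2. An identity under the null.} The law of $\cY$ is symmetric, and its conditional law given $Q_\tau$ has density $1+\lambda y_\tau Q_\tau$. Since $y^\star_\tau$ is odd in $\cY$, Lemma~\ref{lem:simulate}(b) gives
\[
\E_0[y^\star_\tau\mid\bz,\bx^{\rm out},\rho,Q_\tau]=\lambda Q_\tau\,\varkappa(\rho),\qquad\varkappa(\rho):=\E[y^\star_\tau y_\tau\mid\rho].
\]
By Lemma~\ref{lem:decode}, $\E|1-\varkappa(\rho)|\le\alpha$. Therefore
\begin{equation}\label{eqn:null}
\E_0[(V-f)y^\star_\tau]\ge\lambda\,\E_0[(V-f)Q_\tau]-2B_0\alpha\lambda .
\end{equation}

\noindent{\bf Step 3. Return to the real model.} The variables $V$, $Q_\tau$, and $y^\star_\tau$ are bounded functions of $\omega$. By Lemma~\ref{lem:simulate}(a) and (c), inequality \eqref{eqn:null} holds in the ideal model up to $O(1/n)$. Lemma~\ref{lem:decode} lets us replace $y^\star_\tau$ by $\hat y_\tau$ at a cost of $O(n^{-1/3})$. Lemma~\ref{lem:privacy} then gives, in the real model,
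\[
\E[(V-f)\hat y_\tau]\ge\lambda\,\E[(V-f)Q_\tau]-c_0\lambda/2-O(n^{-1/3}).
\]
Since $\hat y_\tau$ is a function of $\bz$ and independent coins, the left side equals $\E[(m-f)\hat y_\tau]$, which is at most $\mathsf e$. By \eqref{eqn:uncertain}, $\E[(V-f)Q_\tau]\ge c_0-\mathsf e$. Thus $2\mathsf e\ge c_0\lambda/2-O(n^{-1/3})$, and $\mathsf e\ge c_0\lambda/5$ for large $h$.

\medskip\noindent{\bf Step 4. Summation over tiles.} These estimates are uniform over tiles and over $t$. The $n^{2J}$ tiles use distinct coordinates. For the full circuit and large $h$,
\[
\Sqdist(f,\bbm_t)\ge\frac{n^{2J}(c_0\lambda/5)^2}{b^4n^{2J+10}}\ge n^{-11}\ge d^{-\gamma},
\]
because $d^\gamma\ge n^{2J\gamma}\ge n^{12}$. The same computation applies to $\E[\bx\mid\bz]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{sec:proof_upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\tilde\bx=H*\bx$, and let $\Ent$ denote entropy. Divide the image into the quadtree cells of side $q$, a power of two. The interior $B^\circ$ of a cell $B$ consists of the sites $u$ whose $r$-neighborhood lies in $B$. Partition the sites into these interiors and at most $4rq$ singletons per cell. On each part $U$, let $f_t(\bz)_U=\E[\tilde\bx_U\mid\bz_U]$.

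For a finite-valued random vector $\boldsymbol v$, the I-MMSE identity \cite{gsv} states that
\[
\textstyle\int_0^\infty\E\big\|\boldsymbol v-\E[\boldsymbol v\mid\sqrt t\,\boldsymbol v+\bg]\big\|_2^2\,{\rm d}t=2\,\Ent(\boldsymbol v).
\]
By orthogonality of the Bayes residual,
\[
\textstyle d\int_0^\infty\Sqdist(f_t,\bbm_t)\,{\rm d}t=2\sum_U\Ent(\tilde\bx_U)-2\,\Ent(\tilde\bx).
\]
Given the hidden symbols at the roots of the cells, the vectors $\tilde\bx_{B^\circ}$ are independent, and each depends only on its own symbol. Hence $\Ent(\tilde\bx)\ge\sum_B(\Ent(\tilde\bx_{B^\circ})-\log S)$. A singleton has entropy at most $|\supp H|\log2$. The integral is therefore $O(1/q)$, and some $q=O(1/\eps)$ makes it at most $\eps$.

To compute $f_t$ on $B^\circ$, enlarge the state of each subcell of $B$ by its pixels within distance $2r$ of its complement. Each likelihood factor depends on a set of pixels of diameter at most $2r$. Assign it to the smallest subcell containing this set. Unless that subcell is a single pixel, the factor depends only on the enlarged states of its four children. The pixels in the enlarged state of a subcell are also determined by those of its children. The posterior is thus a tree model on the enlarged states. Belief propagation computes its marginals with $S^52^{O(rq)}$ operations per node. Each singleton costs $O(1)$ operations, so the total is $d\,e^{O(1/\eps)}$.

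In one dimension, an enlarged state contains at most $4r$ pixels whatever the size of the cell. Applying the same algorithm to the whole signal gives the claim in Remark~\ref{rmk:dichotomy}.
\end{proof}

\end{document}
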